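# Structural Controllability of Undirected Networks with Partially Known Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we characterize structural controllability of undirected linear networks in which part of the dynamics is known exactly and the remaining weights are unknown. The known part may be any real symmetric system of differential equations, of any order, with a positive definite leading coefficient. Each unknown weight multiplies a matrix of the form $uv^\top+vu^\top$, such as an edge, a spring, or a mutual inductance. These matrices may have rank two, so the theorem of Corfmat and Morse does not apply. We prove that such a network is structurally controllable if and only if an associated *channel graph* is input-reachable and a Hall-type inequality holds. For rational data, both conditions can be checked in deterministic polynomial time. For first-order networks, we determine the generic controllable subspace, and we show that reciprocity of the unknown weights destroys controllability only by creating an orthogonal symmetry. Finally, we characterize structural target controllability of first-order networks whose reachable part violates the Hall-type inequality at no more than one eigenvalue. Without this restriction, we show that the target problem is at least as hard as Edmonds' problem.

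## I. Introduction

Structural controllability allows one to decide whether a network can be steered without knowing its weights [1]–[3]. Its classical form assumes that every nonzero entry of the system is an independent unknown. Physical networks usually violate this assumption in two ways. Their interactions are reciprocal, so one weight occupies two entries. Moreover, some of their components are known exactly, or are identical by design.

Each of these features has been studied separately. Corfmat and Morse [4] allowed an arbitrary known part, provided that each unknown multiplies a matrix of rank one. Their criterion consists of a reachability condition and a rank condition. Efficient tests in this setting are given in [5] and [6], and [6, Remark 1] explains that the rank-one restriction is adopted for tractability. An undirected edge, however, has rank two. The matrix nets of Anderson and Hong [7] allow any rank, but do not give an efficient test.

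Undirected networks with no known weights were treated in [8], [9], and by Li, Chen, Pequito, Pappas and Preciado [10], who point out these limitations of [4] and [7]. In that case reciprocity costs nothing: input-reachability and Hall's condition remain necessary and sufficient. Diffusive networks of identical subsystems were treated in [11] through a rank-one parameterization. Once some weights are known, reciprocity does matter. Consider a triangle driven at its apex, with two sides of weight one and a base of unknown weight. It is never controllable, although it is generically controllable if the two directions of the base have independent weights. Symmetries and invariant subspaces are well-known obstructions of this kind [12], [13]. In general, however, their absence does not imply controllability.

Often only some states need to be steered, which leads to structural target controllability, a case of the output controllability problem of [14]. The authors of [10] solved this problem for undirected networks with all weights unknown, and [15] treats generically diagonalizable patterns. Neither allows known nonzero weights in the state matrix.

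In this paper, we prove the counterpart of the Corfmat–Morse theorem for undirected networks. We allow known symmetric dynamics of any order with a positive definite leading coefficient, and unknown weights that multiply matrices $uv^\top+vu^\top$. We make three contributions.

1. We give a necessary and sufficient condition for structural controllability, with a deterministic polynomial-time test for rational data (Theorem 1). The idea is to split each rank-two coupling into a common-mode and a differential-mode *channel*, in a way that depends on the frequency. Although the two channels share one weight, reachability of the channels turns out to be the exact condition that excludes weight-dependent uncontrollable modes.
2. For first-order networks, we determine the generic controllable subspace (Theorem 2). It follows that an orthogonal symmetry is the only obstruction that reciprocity adds. The resulting criterion can fail as soon as one coefficient matrix is not of the form $uv^\top+vu^\top$ (Proposition 2).
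3. For first-order networks with at most one *deficient* eigenvalue, we characterize structural target controllability for arbitrary input and output matrices (Theorem 3). This contains the main theorems of [10]. With no bound on the number of deficient eigenvalues, the problem is at least as hard as Edmonds' problem [16] (Proposition 3).

Section II fixes notation, and Section III states the problems. Section IV contains the results, Section V gives examples, and Section VI concludes. Proofs are collected in the Appendix.

## II. Notation and Preliminaries

We write $[k]=\{1,\dots,k\}$ and denote standard basis vectors by $e_i$. Transposition never involves conjugation, and real subspaces are identified with their complexifications. The adjugate of $S$ is $\operatorname{adj}S$. A property holds for *generic* $p\in\mathbb R^k$ if it holds outside the zero set of a nonzero polynomial.

A *link* is a matrix $L=uv^\top+vu^\top$ with $u,v\in\mathbb R^n\setminus\{0\}$. Equivalently, it is a nonzero real symmetric matrix with at most one positive and at most one negative eigenvalue, counted with multiplicity. Examples are an edge $e_ie_j^\top+e_je_i^\top$, a self-loop $e_ie_i^\top$, and a diffusive coupling $(e_i-e_j)(e_i-e_j)^\top$. If $X$ is a real matrix with $n$ rows, then $X^\top LX$ is a link or zero.

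Given a link $L$ and a real symmetric matrix $G\succ0$, put

$$r=\sqrt{\frac{u^\top Gu}{v^\top Gv}},\qquad w^\pm=u\pm rv. \tag{1}$$

Then

$$L=\frac1{2r}\left(w^+w^{+\top}-w^-w^{-\top}\right),\qquad w^{+\top}Gw^-=0. \tag{2}$$

The nonzero vectors among $w^+,w^-$ are the *channels* of $L$ with respect to $G$. They form a basis of $\operatorname{im}L$. They are eigenvectors of $LG$, with a positive eigenvalue for $w^+$ and a negative one for $w^-$. Only their directions matter. Channels of different links are regarded as distinct, even when they are parallel.

## III. Problem Statements

We consider the network

$$M\!\left(\tfrac{d}{dt},p\right)x=B\eta,\qquad M(s,p)=Y(s)-\sum_{i=1}^kp_ih_i(s)L_i, \tag{3}$$

where $x(t)\in\mathbb R^n$, the input is $\eta(t)\in\mathbb R^m$, and $p\in\mathbb R^k$ collects the unknown weights. The data $Y$, $h_i$, $L_i$ and $B\in\mathbb R^{n\times m}$ are known.

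**Assumption 1.** The matrix polynomial $Y(s)=Y_ds^d+\dots+Y_0$ has real symmetric coefficients, with $d\ge1$ and $Y_d\succ0$. Each $h_i$ is a nonzero real polynomial of degree at most $d$. Each $L_i=u_iv_i^\top+v_iu_i^\top$ is a link.

This assumption is in force throughout, except in Proposition 2. For $d=2$, it covers mechanical and electrical networks with arbitrary symmetric damping. The choices $h_i=1,s,s^2$ give unknown stiffness, damping and inertial couplings. We call the network *first-order* if $Y(s)=sI-A_0$ and all $h_i=1$, that is,

$$\dot x=A(p)x+B\eta,\qquad A(p)=A_0+\sum_{i=1}^kp_iL_i. \tag{4}$$

In this case, we write $Q(p)=[B,A(p)B,\dots,A(p)^{n-1}B]$.

For comparison, the *untied network* gives the two directions of each link independent weights:

$$\hat M(s,p,q)=Y(s)-\sum_{i=1}^kh_i(s)\left(p_iu_iv_i^\top+q_iv_iu_i^\top\right).$$

We associate two objects with (3). First, choose an interval $J=(\sigma_0,\infty)$ on which $Y(s)\succ0$ and no $h_i$ vanishes, and put $G(s)=Y(s)^{-1}$. The channels of the links with respect to $G(s)$ are analytic functions on $J$. The *channel graph* $\mathcal G$ has one vertex for each channel and one *input vertex* for each column of $B$. Two distinct vertices $a,b$ are adjacent if $a^\top G(s)b$ is not identically zero on $J$. A channel is *input-reachable* if a path joins it to an input vertex. We call $\sigma\in J$ *regular* if $a^\top Gb\neq0$ at $\sigma$ for all adjacent $a,b$. All but countably many points of $J$ are regular.

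Second, for $\lambda\in\mathbb C$ and subspaces $Z,U\subseteq\mathbb C^n$, we define the *neighbor space* and the *deficiency* by

$$\mathcal N_\lambda(Z)=Y(\lambda)Z+\sum_{i=1}^kh_i(\lambda)L_iZ,\qquad \delta_\lambda(U)=\max_{Z\subseteq U}\big(\dim Z-\dim\mathcal N_\lambda(Z)\big).$$

The deficiency is nonnegative, and it is zero unless $\det Y(\lambda)=0$.

**Definition 1 (Structural Controllability).** The network (3) is structurally controllable if, for some $p$, the coefficient of $s^d$ in $M(s,p)$ is nonsingular and the system with state $(x,\dot x,\dots,x^{(d-1)})$ is controllable. The same definition applies to the untied network.

**Definition 2 (Structural Target Controllability).** The network (4) is structurally target controllable with respect to $C\in\mathbb R^{\ell\times n}$ if $\operatorname{rank}CQ(p)=\ell$ for some $p$.

A set of target nodes corresponds to a matrix $C$ consisting of rows of the identity. Controllability matrices are rational in $p$, so in both definitions "some $p$" is equivalent to "generic $p$".

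**Problem 1.** Find necessary and sufficient conditions for structural controllability of (3), and for structural target controllability of (4).

**Remark 1.** Independent unknown entries in $B$ are also covered. Replace $M$ and $B$ by

$$\begin{bmatrix}M&-B\\-B^\top&s^dI_m\end{bmatrix}\quad\text{and}\quad\begin{bmatrix}0\\I_m\end{bmatrix}.$$

The unknown entries become edges, and controllability is unchanged by Proposition 1 below. In the first-order case, the new controllable subspace is the product of the old one with $\mathbb R^m$, so target controllability is unchanged as well.

## IV. Main Results

We start from the PBH test. Lemmas 1 and 2 describe the rank and the determinant of $M$ at a fixed frequency, and Lemma 3 uses them to locate the uncontrollable modes. Theorems 1–3 then address Problem 1.

**Proposition 1 (PBH test [17]).** *If the coefficient of $s^d$ in $M(s,p)$ is nonsingular, then (3) is controllable if and only if $\operatorname{rank}[M(\lambda,p),B]=n$ for all $\lambda\in\mathbb C$. The same holds with $\hat M$ in place of $M$.*

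A value $\lambda$ at which the rank drops is called an *uncontrollable mode*.

### A. Generic Properties

The first lemma shows that reciprocity has no effect at any frequency that is fixed in advance.

**Lemma 1.** *Let $\lambda\in\mathbb C$ and let $U\subseteq\mathbb C^n$ be a subspace. Then*

$$\dim\big(U\cap\ker M(\lambda,p)\big)\ge\delta_\lambda(U)$$

*for all $p$, with equality for generic $p$. The same statement holds for $\hat M(\lambda,p,q)$.*

For coefficient matrices of rank one, formulas of this type are due to Lovász [18]; see [5], [19] for the case with a constant term. The case of edges and self-loops with no constant term corresponds to [10, Lemma 1].

The next lemma is the main technical step. It shows that the determinant factors only when the matrix decomposes into blocks.

**Lemma 2.** *Let $G\succ0$ be real symmetric, let $L_1,\dots,L_k$ be links, and let $S(p)=G^{-1}-\sum_ip_iL_i$. Form the graph on their channels with respect to $G$ in which $a,b$ are adjacent when $a^\top Gb\ne0$. Then*

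$$\det S(p)=\det G^{-1}\prod_{\mathcal C}f_{\mathcal C}(p),$$

*where $\mathcal C$ runs over the connected components, and the $f_{\mathcal C}$ are pairwise nonproportional irreducible polynomials in $\mathbb C[p]$. Moreover, for any $B\in\mathbb R^{n\times m}$, we have $\operatorname{rank}[S(p),B]<n$ at every complex zero of $f_{\mathcal C}$ if and only if $B^\top Ga=0$ for every $a\in\mathcal C$.*

**Remark 2.** The closest results that we know are the following. The Craig–Sakamoto theorem [20] treats factorizations of the form $\det(I-p_1L_1)\det(I-p_2L_2)$. Helton, Klep and Volčič [21] show that an irreducible pencil has an irreducible determinant after its variables are replaced by sufficiently large matrices. With scalar variables and general coefficients, factorization does not force decomposition, as the failure of Kippenhahn's conjecture shows [22].

Let $F\in\mathbb C[s,p]$ be the greatest common divisor of the $n\times n$ minors of $[M(s,p),B]$. The use of this divisor to separate fixed modes from weight-dependent ones is classical [6], [7]. Lemmas 1 and 2 tell us when each kind of factor occurs.

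**Lemma 3.** *The following statements hold.*

*(a) For generic $p$, the uncontrollable modes are exactly the roots of $F(\cdot,p)$.*

*(b) $F$ is independent of $p$ if and only if every channel is input-reachable in $\mathcal G$.*

*(c) $s-\lambda$ divides $F$ if and only if $\delta_\lambda(\ker B^\top)>0$.*

### B. Structural Controllability

**Theorem 1.** *Under Assumption 1, the network (3) is structurally controllable if and only if both of the following conditions hold:*

1. *every channel is input-reachable in $\mathcal G$;*
2. *$\dim\mathcal N_\lambda(Z)\ge\dim Z$ for every root $\lambda$ of $\det Y$ and every complex subspace $Z\subseteq\ker B^\top$.*

*If $Y$, $h_i$, $u_i$, $v_i$ and $B$ are given by lists of rational coefficients, both conditions can be decided in deterministic polynomial time.*

When all links have rank one, $\mathcal G$ is the transfer graph used in [4]. For links of rank two, the channels can vary with the frequency, as in Section V. Theorem 1 also yields a counterpart of the minimum input theorem of [2].

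**Corollary 1.** *The least $m$ for which some $B\in\mathbb R^{n\times m}$ makes (3) structurally controllable is*

$$\max\Big\{1,\ \max_{\lambda\in\mathbb C}\delta_\lambda(\mathbb C^n)\Big\}.$$

*The untied network has the same minimum.*

Thus reciprocity may restrict the choice of $B$, but it never increases the number of inputs needed.

For first-order networks, the frequency can be eliminated from Condition 1. Let $\mathcal R$ be the smallest subspace that contains $\operatorname{im}B$ and is invariant under $A_0,L_1,\dots,L_k$. We call $\mathcal R$ the *reachable part*. We call $\lambda$ *deficient* if $\delta_\lambda(\mathcal R\cap\ker B^\top)>0$, and we denote the set of deficient values by $\Lambda$. Every deficient value is an eigenvalue of $A_0$.

**Theorem 2.** *For the first-order network (4) and generic $p$,*

$$\big(\operatorname{im}Q(p)\big)^\perp=\mathcal R^\perp\oplus\bigoplus_{\lambda\in\Lambda}K_\lambda(p),$$

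*where $K_\lambda(p)=\mathcal R\cap\ker B^\top\cap\ker(\lambda I-A(p))$. Consequently, for generic $p$,*

$$\operatorname{rank}Q(p)=\dim\mathcal R-\sum_{\lambda\in\Lambda}\delta_\lambda(\mathcal R\cap\ker B^\top). \tag{5}$$

Formula (5) plays the role of Hosoe's formula [3]. To interpret it, define a *symmetry* of (4) as a real orthogonal matrix $O\ne I$ that satisfies $OB=B$ and commutes with $A_0,L_1,\dots,L_k$. It need not be a permutation.

**Corollary 2.** *For the first-order network (4), the following are equivalent:*

*(a) the network is structurally controllable;*

*(b) $\mathcal R=\mathbb R^n$ and Condition 2 of Theorem 1 holds;*

*(c) the network has no symmetry, and the untied network is structurally controllable.*

**Remark 3.** Suppose that $A_0,L_1,\dots,L_k$ have no nontrivial common real invariant subspace, and fix a real vector $b\neq0$. Apply Theorem 2 with $B=b$. It shows that, for generic $p$, an eigenvalue of $A(p)$ that is not an eigenvalue of $A_0$ has no eigenvector orthogonal to $b$, and is therefore simple. This is the analogue, with known weights, of the statements about nonzero modes in [10, Lemmas 2 and 3].

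The class of links cannot be enlarged by admitting any other inertia.

**Proposition 2.** *Let $\nu_+,\nu_-\ge0$ be integers with $\max\{\nu_+,\nu_-\}\ge2$. There is a system of the form (4) that satisfies Corollary 2(b) but is uncontrollable for every $p$, in which one coefficient matrix is symmetric with exactly $\nu_+$ positive and $\nu_-$ negative eigenvalues and the others are links.*

### C. Structural Target Controllability

Let $\Pi$ be the orthogonal projector onto $\mathcal R$, and put $T=\operatorname{im}(\Pi C^\top)$.

**Theorem 3.** *For the first-order network (4) and generic $p$,*

$$\operatorname{rank}CQ(p)\le\dim T-\sum_{\lambda\in\Lambda}\delta_\lambda(T\cap\ker B^\top). \tag{6}$$

*If $|\Lambda|\le1$, then equality holds, and the network is structurally target controllable with respect to $C$ if and only if both of the following conditions hold:*

1. *$\operatorname{rank}C\Pi=\ell$;*
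2. *$\dim\mathcal N_\lambda(Z)\ge\dim Z$ for every $\lambda\in\Lambda$ and every subspace $Z\subseteq T\cap\ker B^\top$.*

**Remark 4.** The hypothesis $|\Lambda|\le1$ is automatic when $A_0$ is a multiple of the identity. Hence Theorem 3 applies to every linear space of state matrices spanned by links, with arbitrary known $B$ and $C$.

To recover [10, Theorems 1 and 2], apply Remark 1, so that $A_0=0$ and all links are edges or self-loops. Then $\mathcal R$ is spanned by the input-reachable nodes, and Condition 1 says that the targets are among them. By Lemma 1, Condition 2 then says that the target columns of $\hat M(0,p,q)$ are generically independent. The nonzero entries of that matrix are independent unknowns, so this is Hall's condition on the targets.

The restriction on $\Lambda$ reflects a computational obstacle. *Edmonds' problem* [16] asks whether $\det\sum_ip_iE_i$ is a nonzero polynomial, for given rational square matrices $E_i$. No deterministic polynomial-time algorithm for it is known.

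**Proposition 3.** *Edmonds' problem reduces in polynomial time to structural target controllability of (4). This holds even if each unknown is the weight of a single edge, each input drives a single node, and the targets are nodes.*

## V. Illustrative Examples

Consider first the triangle from Section I, with $B=e_3$, known edges $\{1,3\}$ and $\{2,3\}$ of weight one, and an unknown edge $\{1,2\}$. Here $\mathcal R=\operatorname{span}\{e_1+e_2,e_3\}$ and $\Lambda=\emptyset$. By (5), the generic controllable dimension is two. The symmetry of Corollary 2 exchanges nodes 1 and 2.

The next example shows why higher-order networks require the channel graph. Let

$$Y(s)=\begin{bmatrix}(s+1)^2&0&-(s+1)\\0&(s+2)^2&-(s+2)\\-(s+1)&-(s+2)&s^2+3s+3\end{bmatrix},$$

with $L_1=e_1e_2^\top+e_2e_1^\top$, $h_1=1$ and $B=e_3$. The mass, damping and stiffness matrices are positive definite. The vectors $e_3,Y_1e_3,Y_0e_3$ are independent, so no matrix other than $I$ fixes $B$ and commutes with the coefficients.

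The untied network is structurally controllable. Indeed, the last two columns of $[\hat M,B]$ force any left null vector to be a multiple of $z=(s+2,-(s+1),0)^\top$. The first two columns then require

$$(s+1)\big[(s+1)(s+2)+q\big]=(s+2)\big[(s+1)(s+2)+p\big]=0,$$

which is impossible when $p$ and $q$ are distinct and nonzero.

For the undirected network, (1) gives $r=(s+2)/(s+1)$. The channel $w^-$ is therefore parallel to $w=(s+1,-(s+2),0)^\top$. Since $Yz=(s+1)(s+2)w$, we have $e_3^\top Gw=0$. Hence $w^-$ is isolated in $\mathcal G$, and Theorem 1 shows that the network is not structurally controllable. Explicitly,

$$M(s,p)z=\big[(s+1)(s+2)+p\big]w,$$

so the roots of the bracket are uncontrollable modes.

## VI. Conclusions

We have characterized structural controllability of undirected networks that combine known symmetric dynamics, with a positive definite leading coefficient, and unknown links. The criterion consists of reachability in the channel graph and a Hall-type inequality. For first-order networks, we have also determined the generic controllable subspace, and we have characterized target controllability when at most one eigenvalue is deficient. Networks with a singular leading coefficient, and target controllability of higher-order networks, remain to be studied.

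## Appendix

### A. Proof of Lemma 1

The lower bound holds because $M(\lambda,p)$ maps every $Z\subseteq U$ into $\mathcal N_\lambda(Z)$.

For the converse, discard the indices with $h_i(\lambda)=0$ and absorb the other values $h_i(\lambda)$ into $u_i$, which may become complex. Write $S=S_0-\sum_ip_iL_i$ with $S_0=Y(\lambda)$. Let $\mathbb F=\mathbb C(p)$, and denote the $\mathbb F$-span of a subspace $V\subseteq\mathbb C^n$ by $V_{\mathbb F}$. The generic dimension in question is the dimension over $\mathbb F$ of $K=U_{\mathbb F}\cap\ker S$.

For $x\in K$, differentiating $Sx=0$ with respect to $p_i$ gives

$$S\,\partial_ix=L_ix. \tag{7}$$

Since $S$ is symmetric, multiplication by $x^\top$ yields $(u_i^\top x)(v_i^\top x)=0$. A vector space is not the union of two proper subspaces. Hence, after exchanging $u_i$ and $v_i$ where necessary, we have $u_i^\top K=0$ for all $i$.

Let $Z\subseteq U$ be the smallest subspace of $\mathbb C^n$ with $K\subseteq Z_{\mathbb F}$. It exists because $V\mapsto V_{\mathbb F}$ preserves intersections. Put

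$$\mathcal I=\{i:v_i^\top K\ne0\},\qquad N=\operatorname{span}\{u_i:i\in\mathcal I\}.$$

By minimality, $u_i^\top Z=0$ for all $i$, and $v_i^\top Z=0$ for $i\notin\mathcal I$. Thus both $u_iv_i^\top$ and $v_iu_i^\top$ map $Z$ into $N$. For $x\in K$ we have $S_0x=\sum_ip_iL_ix\in N_{\mathbb F}$, so minimality also gives $S_0Z\subseteq N$. Therefore $\mathcal N_\lambda(Z)\subseteq N$.

For $i\in\mathcal I$, choose $x\in K$ with $v_i^\top x\ne0$. Then $\partial_ix\in Z_{\mathbb F}$, and (7) reads $S\,\partial_ix=(v_i^\top x)u_i$. Hence $S$ maps $Z_{\mathbb F}$ onto $N_{\mathbb F}$, with kernel $K$. It follows that

$$\dim_{\mathbb F}K=\dim Z-\dim N\le\delta_\lambda(U).$$

By the lower bound, equality holds.

Finally, $\hat M(\lambda,p,q)$ maps this $Z$ into $N$ for all $p,q$. Its kernel in $U$ therefore has dimension at least $\delta_\lambda(U)$. This value is attained at $q=p$ for generic $p$, and hence for generic $(p,q)$. ∎

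### B. Proof of Lemma 2

Replace $S$ by $G^{1/2}SG^{1/2}$, and multiply $B$ and all channels by $G^{1/2}$. We may thus assume that $G=I$. Write $D=\det S$.

Each channel $a$ of $L_i$ is now an eigenvector of $L_i$ with a simple eigenvalue $\mu_a\ne0$. Put $\xi_a=e_i/\mu_a\in\mathbb R^k$. Any other nonzero eigenvalue of $L_i$ has the opposite sign. Hence $S(\xi_a)=I-L_i/\mu_a$ satisfies

$$S(\xi_a)\succeq0,\qquad\ker S(\xi_a)=\operatorname{span}\{a\},\qquad\operatorname{adj}S(\xi_a)=c_aaa^\top\ \text{ with }c_a>0. \tag{8}$$

**Step 1: $D$ is squarefree.** We have $\deg_{p_i}D\le\operatorname{rank}L_i$. On the $i$th coordinate axis, $D$ has exactly $\operatorname{rank}L_i$ zeros, all simple, namely the points $\xi_a$ for the channels of $L_i$.

Write $D$ as a product of irreducible factors, listed with multiplicity. Say that a factor $f$ *owns* $a$ if $f(\xi_a)=0$. Each channel is owned by exactly one entry of the list. Since $f(0)\ne0$, the degree $\deg_{p_i}f$ is at least the number of channels of $L_i$ that $f$ owns. These degrees add up to at most $\operatorname{rank}L_i$, so

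$$\deg_{p_i}f=\text{the number of channels of }L_i\text{ owned by }f. \tag{9}$$

In particular, every factor owns a channel, and no factor is repeated. This step applies to any family of links, in any dimension.

**Step 2: if $f$ owns $a$ but not $b$, then $a^\top b=0$.** Let $b$ be a channel of $L_j$. We distinguish two cases.

*Case 1: $f$ owns no channel of $L_j$.* By (9), $f$ does not depend on $p_j$, so $D(\xi_a+te_j)=0$ for all $t$. In an orthonormal basis whose first vector is parallel to $a$, write

$$S(\xi_a)=\begin{bmatrix}0&0\\0&P\end{bmatrix},\qquad L_j=\begin{bmatrix}\alpha&y^\top\\y&L'\end{bmatrix},$$

where $P\succ0$ by (8). Taking the Schur complement gives $t\alpha+t^2y^\top(P-tL')^{-1}y=0$ for all small $t$. Hence $\alpha=0$ and $y^\top P^{-1}y=0$, so $y=0$. Thus $L_ja=0$. Since $b\in\operatorname{im}L_j$, we obtain $a^\top b=0$.

*Case 2: $L_j$ has a second channel $b'$, which $f$ owns.* Write $L_j=uv^\top+vu^\top$ with $\|u\|=\|v\|$, so that we may take $\{b,b'\}=\{u+v,u-v\}$. For vectors $y,z$, define the polynomial $\Delta_{yz}=y^\top(\operatorname{adj}S)z$.

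Let the columns of $X$ be an orthonormal basis of $u^\perp$. Then

$$\Delta_{uu}=\|u\|^2\det\Big(I-\sum_ip_iX^\top L_iX\Big).$$

Each $X^\top L_iX$ is a link or zero, and $X^\top L_jX=0$. Hence $\Delta_{uu}$ is independent of $p_j$, and it is squarefree by Step 1. The same holds for $\Delta_{vv}$.

Let $S'$ be $S$ with $p_j=0$, and put $g_{yz}=y^\top S'^{-1}z$. The determinant formula for a rank-two update gives

$$D=\det S'\cdot\big[(1-p_jg_{uv})^2-p_j^2g_{uu}g_{vv}\big].$$

The discriminant of $D$ as a quadratic in $p_j$ is therefore

$$4(\det S')^2g_{uu}g_{vv}=4\Delta_{uu}\Delta_{vv}.$$

By (9), both $f$ and $D/f$ have degree one in $p_j$, so this discriminant is the square of a polynomial. Two squarefree polynomials whose product is a square are proportional. Comparing values at $p=0$, we find $\Delta_{uu}=\Delta_{vv}$, that is, $\Delta_{bb'}=0$.

On the hypersurface $f=0$, the symmetric matrix $\operatorname{adj}S$ has rank at most one. On it, therefore,

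$$\Delta_{bb}\Delta_{b'b'}=\Delta_{bb'}^2=0.$$

The hypersurface is irreducible, and $\Delta_{b'b'}$ is nonzero at its point $\xi_{b'}$ by (8). Hence $\Delta_{bb}$ vanishes on the whole hypersurface. Evaluating at $\xi_a$ gives $c_a(a^\top b)^2=0$.

**Step 3: conclusion.** Let $V_{\mathcal C}$ be the span of a component $\mathcal C$. These spaces are mutually orthogonal. By (2), each is invariant under all $L_i$, and all $L_i$ vanish on the orthogonal complement of their sum. Hence $D=\prod_{\mathcal C}f_{\mathcal C}$, where $f_{\mathcal C}=\det(S|_{V_{\mathcal C}})$.

The polynomial $f_{\mathcal C}$ vanishes at $\xi_a$ exactly when $a\in\mathcal C$. Each of its irreducible factors owns a channel, which must therefore lie in $\mathcal C$. By Step 2, all channels in $\mathcal C$ have the same owner. Since $D$ is squarefree, the $f_{\mathcal C}$ are irreducible and pairwise nonproportional.

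If $B^\top V_{\mathcal C}=0$, then at each zero of $f_{\mathcal C}$ a null vector of $S$ in $V_{\mathcal C}$ is a left null vector of $[S,B]$. Conversely, if $[S,B]$ loses rank at every zero of $f_{\mathcal C}$, then it does so at $\xi_a$ for each $a\in\mathcal C$. By (8), this gives $B^\top a=0$. ∎

### C. Proof of Lemma 3

Let $\Sigma\subseteq\mathbb C^{1+k}$ be the set on which $[M(s,p),B]$ loses rank. Then $\Sigma=\{F=0\}\cup\Sigma'$, where $\Sigma'$ is the common zero set of the minors divided by $F$. These quotients have no common factor, so $\dim\Sigma'\le k-1$.

(a) The projection of $\Sigma'$ to the $p$-space lies in a proper variety. For $p$ outside this variety, the claim holds.

(b) Each irreducible component of $\Sigma'$ either lies in one hyperplane $s=\sigma$, or meets every such hyperplane in dimension at most $k-2$. Hence, for all but finitely many $\sigma$, the slice of $\Sigma'$ at $s=\sigma$ contains no hypersurface of $\mathbb C^k$.

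Choose a regular $\sigma$ with this property. If $F$ depends on $p$, choose it also so that $F(\sigma,\cdot)$ is nonconstant. Note that $F(\sigma,0)\neq0$, because $\det Y(\sigma)\ne0$. It follows that $F$ depends on $p$ if and only if the slice of $\Sigma$ at $\sigma$ contains an irreducible hypersurface.

Such a hypersurface is a component of $\det M(\sigma,p)=0$. Apply Lemma 2 with $G=G(\sigma)$ and the variables $h_i(\sigma)p_i$. It shows that the hypersurface exists if and only if some component of the subgraph of $\mathcal G$ induced by the channels has no neighboring input vertex. This means that some channel is not input-reachable.

(c) The factor $s-\lambda$ divides $F$ if and only if $[M(\lambda,p),B]$ loses rank for all $p$. Since $M$ is symmetric, this means that $\ker B^\top\cap\ker M(\lambda,p)\ne0$ for all $p$. Now apply Lemma 1. ∎

### D. Proof of Theorem 1 and Corollary 1

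We first express reachability in linear-algebraic terms. For real $\sigma$ with $\det Y(\sigma)\ne0$, let $\mathcal P(\sigma)$ be the smallest subspace that contains $\operatorname{im}B$ and is invariant under all $L_iG(\sigma)$. It is spanned by the vectors

$$L_{i_1}G(\sigma)\cdots L_{i_j}G(\sigma)Be_t,\qquad0\le j<n,\quad t\in[m]. \tag{10}$$

**Lemma 4.** *If $\sigma$ is regular, then $\mathcal P(\sigma)$ is spanned by the columns of $B$ and the input-reachable channels at $\sigma$. Every other channel is $G(\sigma)$-orthogonal to $\mathcal P(\sigma)$.*

*Proof.* The unreachable channels are $G(\sigma)$-orthogonal to the stated span, by the definition of $\mathcal G$. By (2), that span is then invariant under each $L_iG(\sigma)$, so it contains $\mathcal P(\sigma)$.

Conversely, let $y\in\mathcal P(\sigma)$, and let $w$ be a channel of $L_i$ with $w^\top G(\sigma)y\ne0$. By (2), $L_iG(\sigma)y$ is a combination of the channels of $L_i$ in which $w$ has a nonzero coefficient. These channels are eigenvectors of $L_iG(\sigma)$ with distinct eigenvalues, so $w\in\mathcal P(\sigma)$. Induction along paths of $\mathcal G$ completes the proof. ∎

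*Proof of Theorem 1.* By Lemma 3(b) and (c), Conditions 1 and 2 hold together if and only if $F$ is constant. In that case, Lemma 3(a) and Proposition 1 give structural controllability.

Suppose that $F$ is not constant. If $F$ depends on $s$, then $F(\cdot,p)$ has a root for generic $p$, so the network is not structurally controllable. Otherwise, $F=F(p)$ depends on some $p_i$. For generic $p$, there is then $t\in\mathbb C$ with $F(p+te_i)=0$, and $[M(s,p+te_i),B]$ loses rank for every $s$.

If $h_i$ were constant, then $M(s,p+te_i)$ would have the same nonsingular coefficient of $s^d$ as $M(s,p)$, since $d\ge1$. This is impossible. Hence $h_i$ has a root $\lambda$. At this root $M(\lambda,p)=M(\lambda,p+te_i)$, so $\lambda$ is an uncontrollable mode for generic $p$. This proves the equivalence.

*Testing Condition 1.* We always have $\mathcal P(\sigma)\subseteq\mathcal P^*:=\operatorname{im}[B,L_1,\dots,L_k]$. By Lemma 4, at any regular $\sigma$, equality holds if and only if Condition 1 holds.

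Replacing $G$ by $\operatorname{adj}Y$ in (10) gives polynomial vectors of degree at most $(n-1)^2d$, with the same span wherever $\det Y\neq0$. Thus Condition 1 holds if and only if some minor of order $\dim\mathcal P^*$ formed from these vectors is a nonzero polynomial. The product of such a minor with $\det Y$ has degree at most $n^3d$. Hence Condition 1 holds if and only if

$$\det Y(\sigma)\ne0\quad\text{and}\quad\mathcal P(\sigma)=\mathcal P^*\qquad\text{for some }\sigma\in\{0,1,\dots,n^3d\}.$$

To compute $\mathcal P(\sigma)$, start from the columns of $B$, apply the matrices $L_iG(\sigma)$ repeatedly, and retain only vectors that enlarge the span. At most $n$ vectors are retained. Each has the form (10), and so has polynomial bit length.

*Testing Condition 2.* Factor $\det Y$ over $\mathbb Q$, which takes polynomial time [23]. For each irreducible factor, work in the field $\mathbb Q(\lambda)$ generated by one of its roots. Since $\hat M(\lambda,p,q)^\top=\hat M(\lambda,q,p)$, Lemma 1 shows that Condition 2 holds at $\lambda$ if and only if $[\hat M(\lambda,p,q),B]$ has generic rank $n$. Conjugate roots give the same rank.

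This matrix has the form $H_0-H_1\operatorname{diag}(p,q)H_2$, with constant $H_0,H_1,H_2$. Its generic rank is $2k$ less than that of

$$\begin{bmatrix}H_0&H_1\\H_2&\operatorname{diag}(p,q)^{-1}\end{bmatrix}.$$

The latter is a mixed matrix, that is, a constant matrix plus a matrix whose nonzero entries are independent indeterminates. Matroid intersection computes its rank using polynomially many rank evaluations of constant submatrices [5, Ch. 4]. Each evaluation takes polynomial time, since replacing $\lambda$ by the companion matrix of its minimal polynomial reduces it to a rank computation over $\mathbb Q$. ∎

*Proof of Corollary 1.* Let $m^*$ be the stated number. At least one input is needed. By Lemma 1 and Proposition 1, at least $\delta_\lambda(\mathbb C^n)$ inputs are needed for each $\lambda$, in both the given and the untied network.

Conversely, choose $p^*$ such that $M(\lambda,p^*)$ has nullity $\delta_\lambda(\mathbb C^n)$ at each root $\lambda$ of $\det Y$. For generic $B\in\mathbb R^{n\times m^*}$, the finitely many matrices $[M(\lambda,p^*),B]$ have rank $n$, which gives Condition 2 by Lemma 1. Moreover, at a fixed regular $\sigma$, the first column of a generic $B$ is $G(\sigma)$-orthogonal to no channel, which gives Condition 1. Hence (3) is structurally controllable. Setting $q=p$ shows that the untied network is too. ∎

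### E. Proof of Theorem 2 and Corollary 2

*Proof of Theorem 2.* Both $\mathcal R$ and $\mathcal R^\perp$ are invariant under $A_0,L_1,\dots,L_k$, and $\operatorname{im}Q(p)\subseteq\mathcal R$. The case $\mathcal R=0$ is trivial. Otherwise, restrict the network to $\mathcal R$ in an orthonormal basis, and discard the links that become zero. We may thus assume that $\mathcal R=\mathbb R^n$. We claim that every channel is then input-reachable.

Suppose that a link $L=uv^\top+vu^\top$ has one reachable channel $w=u\pm rv$ and one unreachable channel. We first show that $r(s)$ is constant. By (2) and Lemma 4,

$$LG(\sigma)\mathcal P(\sigma)=\operatorname{span}\{w(\sigma)\}$$

for every regular $\sigma$. Applying $LG$ to a suitable vector (10), we obtain a nonzero vector $\alpha(s)u+\beta(s)v$ that is a multiple of $w$ at all regular points, where $\alpha$ and $\beta$ are real rational functions. Since $u$ and $v$ are independent, $\rho=\beta/\alpha$ is a real rational function that agrees with $\pm r$ on $J$. In particular,

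$$\rho(s)^2=\frac{u^\top(sI-A_0)^{-1}u}{v^\top(sI-A_0)^{-1}v} \tag{11}$$

as rational functions.

For nonreal $s$ and real $y\ne0$,

$$\operatorname{Im}\big(y^\top(sI-A_0)^{-1}y\big)=-(\operatorname{Im}s)\,\|(sI-A_0)^{-1}y\|^2.$$

The numerator and denominator of (11) therefore lie in the same open half-plane, and $\rho(s)^2\neq-1$. On $\mathbb R\cup\{\infty\}$, the function $\rho$ is real or infinite. Thus $\rho$ omits the value $\sqrt{-1}$ on the Riemann sphere. A nonconstant rational function omits no value, so $r$ is constant.

Let $V$ be the span of the columns of $B$ and the reachable channels, and let $V'$ be the span of the unreachable channels. Neither space depends on $s$. Indeed, a link whose channels are all of one kind contributes $\operatorname{im}L_i$, and the other links have constant channels by the preceding argument.

For $y\in V$ and $y'\in V'$, we have $y'^\top(sI-A_0)^{-1}y\equiv0$. Expanding at infinity shows that $V'$ is orthogonal to $W=\sum_{j\ge0}A_0^jV$. The space $W$ contains $\operatorname{im}B$ and is $A_0$-invariant. By (2) and $V'\perp W$, we also have $L_iW\subseteq V\subseteq W$. Hence $W=\mathcal R=\mathbb R^n$ and $V'=0$, which proves the claim.

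By Lemma 3, $F$ depends only on $s$, and for generic $p$ the set of uncontrollable modes is $\Lambda$. Since $A(p)$ is real symmetric, $(\operatorname{im}Q(p))^\perp$ is spanned by the eigenvectors of $A(p)$ that lie in $\ker B^\top$. This gives the decomposition, and Lemma 1 gives (5). ∎

*Proof of Corollary 2.* Statements (a) and (b) are equivalent by (5). If $\mathcal R\neq\mathbb R^n$, then $2\Pi-I$ is a symmetry. Conversely, the fixed space of a symmetry is a proper invariant subspace containing $\operatorname{im}B$. Thus the network has no symmetry if and only if $\mathcal R=\mathbb R^n$.

Now (a) implies (c), by setting $q=p$. If the untied network is structurally controllable, then Condition 2 holds by Proposition 1 and Lemma 1. Hence (c) implies (b). ∎

### F. Proof of Proposition 2

Changing the sign of a parameter if necessary, assume that $\nu_+\ge2$. Take $A_0=0$ and

$$A(p)=\begin{bmatrix}p_3&0&p_1\\0&p_3&p_2\\p_1&p_2&0\end{bmatrix},\qquad B=e_3.$$

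Append $\nu_+-2$ isolated nodes with self-loop $p_3$ and $\nu_-$ isolated nodes with self-loop $-p_3$, each with its own input. The coefficients of $p_1$ and $p_2$ are edges, and the coefficient of $p_3$ has the required inertia.

The two edges map $e_3$ to $e_1$ and $e_2$, so $\mathcal R=\mathbb R^n$. For every fixed $\lambda$,

$$\det(\lambda I-A(p))=(\lambda-p_3)^{\nu_+-1}(\lambda+p_3)^{\nu_-}\big(\lambda(\lambda-p_3)-p_1^2-p_2^2\big)$$

is a nonzero polynomial in $p$, so Condition 2 holds. However, $p_2e_1-p_1e_2$ is an eigenvector orthogonal to all inputs. If $p_1=p_2=0$, then $e_1$ is such an eigenvector instead. ∎

### G. Proof of Theorem 3

Since $Q(p)=\Pi Q(p)$, we have

$$\operatorname{rank}CQ(p)=\dim T-\dim\big(T\cap(\operatorname{im}Q(p))^\perp\big).$$

Because $T\subseteq\mathcal R$, Theorem 2 shows that, for generic $p$,

$$T\cap(\operatorname{im}Q(p))^\perp=T\cap\bigoplus_{\lambda\in\Lambda}K_\lambda(p)\ \supseteq\ \bigoplus_{\lambda\in\Lambda}\big(T\cap K_\lambda(p)\big).$$

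The inclusion is an equality if $|\Lambda|\le1$. By Lemma 1, the generic dimension of $T\cap K_\lambda(p)$ is $\delta_\lambda(T\cap\ker B^\top)$. This proves (6) and the case of equality. Finally, $\dim T=\operatorname{rank}C\Pi\le\ell$, so the right side of (6) equals $\ell$ exactly when the two stated conditions hold. ∎

### H. Proof of Proposition 3

Let $E_1,\dots,E_k\in\mathbb Q^{\nu\times\nu}$ be given. Let $P$ be the adjacency matrix of a path on $\nu$ nodes with unit weights. The vectors $e_1,Pe_1,\dots,P^{\nu-1}e_1$ form a basis of $\mathbb R^\nu$.

The network consists of hubs $0,1,\dots,k$, each driven by its own input, and $k+\nu$ copies of the path. Let $c_{ij}\in\mathbb R^\nu$ list the weights of the edges between path $i$ and hub $j$. We set

$$c_{i0}=p_ie_1,\qquad c_{ii}=-e_1\qquad(i\in[k]),$$

$$c_{k+t,j}=E_j^\top e_t\qquad(t\in[\nu],\ j\in[k]),$$

and add no other edges. The targets are all nodes of the first $k$ paths, together with the first node of each remaining path.

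Every hub is driven directly. The controllable subspace therefore consists of the vectors whose hub coordinates are arbitrary and whose restriction to each path $i$ is $\sum_j\chi_j(P)c_{ij}$, where $\chi_0,\dots,\chi_k$ are arbitrary real polynomials. The vectors $y_j=\chi_j(P)e_1$ range independently over $\mathbb R^\nu$. Since $P$ is symmetric, the target coordinates are

$$p_iy_0-y_i\quad(i\in[k]),\qquad\text{and}\qquad\sum_{j=1}^kE_jy_j.$$

This is a square linear map of $(y_0,\dots,y_k)$, and its kernel is isomorphic to $\ker\sum_jp_jE_j$. Hence the network is structurally target controllable if and only if $\det\sum_jp_jE_j\not\equiv0$. ∎
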